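# Two defectors in the stable marriage game: PSPACE-completeness and a factorial barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Digulescu's dynamic marriage game, n boys decide move by move whom to propose to, while each of n girls keeps her best proposal. Suppose the boys have agreed on a matching and some of them defect. The others make their agreed first proposals, know who the defectors are, and will pay any price to stop them. Can the defectors guarantee better partners for all of themselves?

Walking the game graph answers this in time 2^{O(n)}·n!. We show that for one defector a bipartite matching computation suffices, while for two the question is PSPACE-complete. We also give a reduction that matches the factorial running time. An O((n!)^{1−ε}) algorithm for two defectors would decide satisfiability of all circuits with N inputs, N^{1.99} gates and depth log² N in time O(2^{(1−ε/2)N}). Under the Satisfiability Hypothesis, no algorithm runs in time O(2^{n^α}) with α < 1.

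## 1. OVERVIEW AND MOTIVATION

*Introduction*

An instance consists of:
- a set **B** of n boys and a set **G** of n girls;
- for each person, a strict ranking of the whole opposite set.

Free boys propose to girls of their choice. Each girl keeps the best boy she has seen, and play ends when nobody is free. Game Model 2.1 gives the exact rules.

**Definition 1.1 (breaking an agreement)**

An *agreement* is a perfect matching M. The *targets* of a boy are the girls he strictly prefers to his M-partner. An *alliance* is a nonempty set of boys, and the other boys are *loyal*.

In the first step, every loyal boy proposes to his M-partner and the allies propose as they wish. Afterwards nobody is constrained by M. The alliance **breaks** M if it has a joint strategy that ends with every ally matched to one of his targets, whatever the loyal boys do.

**Example 1.2**

| Boy | List | Girl | List |
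|---|---|---|---|
| b1 | g2, g1, g3 | g1 | b1, b3, b2 |
| b2 | g2, g1, g3 | g2 | b3, b1, b2 |
| b3 | g1, g3, g2 | g3 | b2, b3, b1 |

Let M = b1-g1, b2-g2, b3-g3. If b1 alone defects to g2, he is punished by the play

b1→g2 | b2→g3 | b3→g2 | b1→g1,

in which each proposal frees the next proposer. If b3 alone defects to g1, she refuses him. Together they break M: b1 takes g2, b3 takes g1, and only g3 will accept b2.

*Prior works*

The problem comes from [1 - College Admissions and the Stability of Marriage, D. Gale, L. S. Shapley, 1962]. By [2 - Machiavelli and the Gale-Shapley Algorithm, L. E. Dubins, D. A. Freedman, 1981], no set of boys can all improve on the Gale-Shapley outcome by submitting false lists.

Our starting point is Section 4 of [3 - Strategic play in stable marriage problem, M. Digulescu, arXiv:1608.07575, 2016], where boys play adaptively and bind themselves to threats that may hurt them. That paper notes that the game can be solved by walking its graph. It also gives an O(n!·n⁵·log n) procedure for building coalitions, which may miss solutions and does not handle boys who accept an agreement and then defect. It asks whether the walk can be avoided, whether the game can be solved efficiently, and what changes when players lie. The sequel [4 - Farsighted Collusion in Stable Marriage Problem, M. Digulescu, 2019] computes the threat-free outcome of [3] in time O(n²) and sets threats aside.

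Definition 1.1 is a form of the α-blocking of [5 - The Core of a Cooperative Game Without Side Payments, R. J. Aumann, 1961]. Equilibria with adaptive proposers are studied in [6 - Subgame Perfect Equilibria under the Deferred Acceptance Algorithm, Y. Kawase, K. Bando, 2021].

The closest hardness result we know is the PSPACE-completeness theorem of [7 - Subgame Perfect Equilibria of Sequential Matching Games, Y. Kawase, Y. Yamaguchi, Y. Yokoi, 2018]. There the offers follow a fixed schedule, and the players are the receivers, whose decisions are irrevocable. An NP-completeness result for coalitions of girls appears in [8 - Coalitional Permutation Manipulations in the Gale-Shapley Algorithm, W. Shen, Y. Deng, P. Tang, arXiv:1502.07823].

Reductions at the scale 2^{Ω(n log n)}, with an unspecified constant in the exponent, are given in [9 - Tight Lower Bounds on Graph Embedding Problems, M. Cygan et al., 2017]. From that work we borrow the ideas of packing many variables into one vertex and of enumerating the multiplicities of values.

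The bounds of [9] assume the Exponential Time Hypothesis. In view of [10 - ETH is Dead, Long Live SH, MIT Hardness Group et al., arXiv:2611.02650, 2026], we assume neither that hypothesis nor its strong form. We state an unconditional reduction from a much richer satisfiability problem, in the spirit of [11 - Simulating Branching Programs with Edit Distance and Friends, A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams, 2016].

*Overview of this paper*

Section 2 solves the case of one defector in time O(n^{2.5}) and the general case in time 2^{O(n)}·n!. Section 3 contains the main construction and proves PSPACE-completeness for two defectors. Section 4 uses the same construction to encode a search over N bits in games with log n! arbitrarily close to N in ratio. Section 5 treats variations of the model.

*Motivation*

An agreement that is not stable may still hold because of the threats behind it, so one would like to check whether those threats suffice. The tests used in [3] are bipartite matching computations. We show that such a test is exact for one defector, and that no polynomial-time test is exact for two unless P = PSPACE.

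## 2. PRELIMINARIES

Logarithms are to base 2.

**Game Model 2.1 (Dynamic Game Model 4.6 of [3])**

A *position* is a partial matching, initially empty. While some boy is free, the following step is played.
1. All free boys propose simultaneously, each to a girl who is free or prefers him to her partner.
2. Each girl keeps the best among her partner and her proposers. The others become or remain free.
3. Everybody observes what happened.

As in [3], boys never leave a girl voluntarily and do not make proposals that the position already dooms.

**Observation 2.2 (monotonicity)**

A girl's partner only improves, so a boy who loses a girl cannot return to her. Every step improves some girl's partner, so there are at most n² steps. A free boy always has a legal proposal, because some girl is free.

**Theorem 2.3 (one defector)**

A single boy b fails to break M if and only if there is a perfect matching R between **B**∖{b} and **G**∖{M(b)} such that:
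1. every girl g ≠ M(b) likes R(g) at least as much as M(g);
2. every target g of b prefers R(g) to b.

This can be tested in time O(n^{2.5}).

*Proof*: After the first step, and until the game ends, exactly one boy is free and M(b) is the only free girl.

Suppose R exists. If b sits with a non-target, the free loyal boy takes M(b) and ends the game. Otherwise a free loyal boy proposes to his R-partner. By conditions 1 and 2, no girl has a partner better than her R-partner until a non-target accepts b. So these proposals are legal, and b ends with a non-target.

Suppose R does not exist. Then b has a target, since otherwise M would supply R. Let b open with a target and, whenever free, propose to a target who accepts him. If no target accepted him, the current position would be a matching R as above. So b ends with a target.

Conditions 1 and 2 only restrict the allowed pairs, so the Hopcroft-Karp algorithm gives the time bound. ∎

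*Discussion*: R plays the role of the worst-case matching in Lemma 4.23 of [3]. Here no separate reachability condition is needed.

**Algorithm 2.4 (walking the game graph)**

The following recursion decides whether a given alliance breaks M.
1. A terminal position is *winning* if every ally has a target.
2. Another position is winning if the free allies have proposals such that all legal proposals of the free loyal boys lead to winning positions. At the empty position the loyal proposals are those of M.
3. Report whether the empty position is winning.

*Proof*: This is backward induction on a finite acyclic graph. ∎

*Complexity analysis*: A position together with a joint move is determined by the set of free boys and by the map sending each boy to his partner or his proposal. There are therefore at most 2ⁿnⁿ ≤ (2e)ⁿ·n! such pairs. Storing the computed values gives time 2^{O(n)}·n! = (n!)^{1+o(1)}, even if all alliances are tried. Without storage, the recursion has depth at most n² and uses polynomial space.

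## 3. MAIN RESULT AND CONSTRUCTION

We make two defectors and their opponents play the following game.

**Definition 3.1 (selection game)**

The data are:
- Disjoint nonempty *classes* V₁, …, V_m of *nodes*. The first m′ classes are *left* and the others are *right*, where 1 ≤ m′ < m. Each class belongs to Prover or to Refuter. Prover's classes have two nodes.
- A set E of pairs (left node, right node).
- A table with J ≥ 2 rows and W ≥ 0 columns, and a multiset T_j of W integers for each row j.
- Marks on some nodes. A left node may *carry* a column p. A right node may *carry* a pair (j,θ) consisting of a row and an integer.

First Prover arranges each T_j in row j, producing entries f(j,p). Then, in the order V₁, …, V_m, the player to whom each class belongs picks one of its nodes.

Prover wins if there are a picked left node v and a picked right node w such that either
- (v,w) ∈ E, or
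- v carries p, w carries (j,θ), and f(j,p) > θ.

Otherwise Refuter wins.

*Discussion*: The game is finite and has perfect information, so one player has a winning strategy. By duplicating nodes, we may assume that all of Refuter's classes have the same size k ≥ 2.

The idea of the simulation is as follows. The two allies climb a ladder of levels in turns. An ally announces an index by proposing to one of k girls on the next level. The boy he evicts moves *down* through a slot with that index, which starts a chain that evicts the other ally. The other k−1 boys of the level must later move *up*, into all but one of the slots of the following level.

The loyal boys cannot safely move up before they hear the next index. If they fill a slot early, the allies announce exactly its index. The evicted boy can then only move up, so the same difficulty reappears on a higher level. On the top level it loses the game.

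**Construction 3.2**

Put L = 2m+2. Let k₀ = 1, let k_i = k for 1 ≤ i ≤ L−2, and let k_{L−1} = k_L = k+1.

*Girls.*

| Name | Range | Level |
|---|---|---|
| *baits* x(i,α) | 0 ≤ i ≤ L, 1 ≤ α ≤ k_i | i |
| *slots* s(i,α) | 1 ≤ i ≤ L, 1 ≤ α ≤ k_i | i |
| k_i − 1 *doors* | 1 ≤ i ≤ L−1 | i |
| a *node* v and her *exit* v′ | v ∈ V_i | 2i−1 |
| *cells* c(j,p) | one per table entry | 2m′ |
| z | one girl | none |

*Boys.* The allies are a and b, with M(a) = x(0,1) and M(b) = z. Every other girl has a loyal M-partner, her *resident*. She is his *home* and his first choice.

Ally a *owns* the cells and the baits of odd level. Ally b owns the baits of even level. Each ally ranks the girls he owns first and his M-partner next. His targets are thus exactly the girls he owns.

*Attachments.* If V_i is Refuter's, its α-th node is *attached* to x(2i−1,α). If V_i is Prover's, both its nodes are attached to x(2i−1,2).

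The resident of x(L−1,k+1) is the *reader*. A bait of level 1, …, L−1 is *plain* if she has no attached node and is not the reader's home. The residents of the cells of row j+1 (modulo J) are the *j-boys*. We label them with the elements of T_j.

*Arcs.* An arc g→h will mean that the resident of g can win h. The arcs are:

- **(A1)** x(i,α)→s(i,α), and s(i,α)→every bait of level i−1.
- **(A2)** Every door of level i→s(i+1,α), for α ≤ k_i.
- **(A3)** Every bait→her attached nodes; every node→her exit; every exit and every plain bait→all doors of her level.
- **(A4)** The reader's home→every left node; v→w for (v,w) ∈ E; every right node→all doors of level L−1.
- **(A5)** Every left node carrying p→c(j,p), for all j. The home of a j-boy→every cell of row j, and every right node carrying (j,θ) with θ smaller than his label.
- **(A6)** s(L,α)→x(L,α+1), for α ≤ k.

*Girls' lists.* A girl ranks first the residents of the girls with arcs into her, then her owner if she has one, then her M-partner, then everybody else. There are two exceptions. The bait x(L,1), which has no incoming arc, puts a on top. The girl z puts b last.

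We impose three further rules. All remaining choices are arbitrary.

- **(R1)** A slot prefers the door residents with arcs into her to the resident of her bait.
- **(R2)** A node ranks first the resident of the bait to which she is attached.
- **(R3)** A cell of row j ranks first the node residents with arcs into her, then the j-boys by non-increasing label.

The instance has size **n = JW + O(mk)**.

**Definition 3.3 (plans)**

Fix a filling f, indices α_i ≤ k_i with α₀ = 1, and a pick in each class. In a Refuter's class of level i, the pick must be the α_i-th node.

The *plan* Π_i matches the loyal boys to all girls except z and the *hole* x(i,α_i). In Π₀ the j-boys fill row j according to f, and everybody else is at home. The plan Π_i is obtained from Π_{i−1} as follows.

1. Each bait x(i−1,β) with β ≠ α_{i−1} sends a boy to a separate door of level i−1.
   - A plain bait sends her resident.
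   - If she has attached nodes, her resident goes to an unpicked one. That node's resident goes to its exit, and the exit's resident goes to the door.
   - If she is the reader's home, we require that f and the picks win for Prover, through nodes v and w. The reader goes to v. If (v,w) ∈ E, the resident of v goes to w. Otherwise he goes to the cell c(j,p) named by the marks, and the j-boy planned there is redirected to w. In both cases the resident of w goes to the door.
2. The resident of x(i,α_i) goes to s(i,α_i). The k_{i−1}−1 door residents of level i−1 go to distinct other slots of level i with index at most k_{i−1}.
3. The residents of these k_{i−1} slots go to the k_{i−1} baits of level i−1.

*Discussion*: Every move follows an arc, and every vacated girl other than the new hole is filled again. We use three properties.
- Holes aside, a girl's planned partner only improves as i grows. For the redirected j-boy this follows from (R3).
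- Π_i gives every cell, and every bait of level below i, a boy she prefers to her owner.
- Π_i depends only on f, on α₁, …, α_i, and on the picks in classes of level below i.

**Lemma 3.4 (the loyal boys imitate Prover)**

If Prover wins the selection game, then {a,b} does not break M.

*Proof*: If a ever proposes to x(L,1), he stays with this non-target and the alliance fails. Assume he does not.

The loyal boys keep a current plan, initially Π₀. They take f and Prover's picks from his winning strategy. After the first step, every free loyal boy proposes to his planned partner.

Suppose that, in some step, an ally proposes to a bait he owns whose level exceeds the index of the current plan. Let x(i,α) be the highest such bait. After this step the loyal boys set α_i = α, set the skipped indices to 1, and advance to Π_i.

We claim that after each step, with current plan Π_i:

(i) if i ≥ 1, the hole holds her owner;

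(ii) no girl other than z and the hole has a partner better than her planned one.

For (i), a new hole was planned for her resident until this step, so by (ii) her owner wins her. While she remains the hole, no loyal boy proposes to her, and she ranks the other ally lower.

For (ii), advancing the plan only improves planned partners. The old hole held at most an ally, and she is now planned for a boy she prefers to both allies. Loyal proposals respect (ii). An ally who does not own a girl ranks no higher with her than her M-partner does.

It remains to consider an ally proposing to a girl he owns, other than the hole. She has no level above i if she is a bait, by the update rule. She is not a bait of level i either: level 0 has only one bait, and for i ≥ 1 the owner has just proposed to the hole or already sits there. So she is a cell or a bait of level below i, and her planned partner beats him. This proves the claim.

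By (ii), the loyal proposals are always legal. No loyal boy ever proposes to z, so an ally ends with z. She is a target of neither. ∎

**Lemma 3.5 (no other alliance succeeds)**

No alliance other than {a,b} breaks M.

*Proof*: Only a and b have targets, so it suffices to apply Theorem 2.3 to each. The plans below do not use the reader's case of step 1, so they exist whoever wins the selection game.

For a, take Π_L with α_{L−1} = k+1. Put b in the hole, and move the boy planned for x(0,1) to z.

For b, take Π_{L−1}. Put a with x(L,1), and send the resident of each x(L,α) to s(L,α). Send the resident of s(L,α) to x(L,α+1) if α ≤ k, and to the hole if α = k+1.

In both cases every girl involved does at least as well as under M, and every target gets a boy she prefers to the defector. ∎

We now turn to the allies' strategy. Ally b opens with x(0,1), and the allies propose only to girls they own. After the first step, until the game ends, one boy is free and z is the only free girl. A loyal boy who has left home can then go only to z or along an arc from his home.

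**Definition 3.6 (pauses and debt)**

A *pause* is a position in which the free boy is an ally. We treat the first step as a's move from an *initial pause*, in which all residents are at home and b is with x(0,1).

A slot is *taken* if she no longer holds her resident. The loyal boys are *in debt* at a pause if some taken slot has a higher level than every bait to which an ally has proposed.

Let U_ℓ be the set of nodes, exits, cells and doors of level at least ℓ.

*Discussion*: The game is finite. The allies therefore win provided that, at every pause, some girl owned by the free ally accepts him. Such a girl accepts him exactly when she still holds her resident.

**Lemma 3.7 (no room above)**

If at a pause no slot above level ℓ is taken, then every girl of U_ℓ holds a boy whose home is in U_ℓ.

*Proof*: Every arc from U_ℓ leads into U_ℓ or to a slot above level ℓ. At a pause all loyal boys are matched and z is free. So the residents of U_ℓ all sit in U_ℓ, and by counting they fill it. ∎

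**Lemma 3.8 (debt loses)**

From a pause with debt, the allies can win.

*Proof*: Suppose first that an arc (A6) has been used. The boy who used it is his new partner's first choice and stays with her forever. At most k slot residents remain for the k+1 baits of level L−1, so whenever a is free, one of these baits accepts him. If b becomes free, he goes to x(L,1), where no loyal boy can evict him. The allies win.

Otherwise we give a legal move after which the next pause, if there is one, again has debt. This suffices, since the game is finite.

Let ℓ be the highest level of a taken slot. No ally has proposed to a bait of level ℓ and no higher slot is taken. Hence all baits of level ℓ hold their residents. The taken slots of level ℓ are therefore held by door residents. There are at most k_{ℓ−1}−1 such slots, and their indices are at most k_{ℓ−1}. In particular ℓ ≥ 2.

*If the free ally owns the baits of level ℓ−1*, then one of these k_{ℓ−1} baits still holds her resident. He proposes to her, and the debt remains.

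*If he owns the baits of level ℓ*, he chooses a taken slot s(ℓ,α) and proposes to x(ℓ,α). The evicted boy is not the reader, because α ≤ k when ℓ = L−1. By (R1) he cannot enter his slot. So at the next pause, if there is one, he sits in U_ℓ. By Lemma 3.7 a slot above level ℓ is then taken, which is again a debt. ∎

**Lemma 3.9 (the allies imitate Refuter)**

If Refuter wins the selection game, then {a,b} breaks M.

*Proof*: The allies play in stages.
- In stage 0, a proposes to cells. The stage ends at the first pause at which no cell accepts him.
- Stage i, for 1 ≤ i ≤ L, begins when the free ally proposes to x(i,α_i). At later pauses, the other ally proposes to baits of level i−1. The stage ends at the first pause at which none of them accepts him.

If level i contains a class of Refuter, then α_i is the index chosen by his winning strategy. The Prover's moves to which it responds are read off in (F0) and (F2) below. On all other levels α_i = 1.

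By Lemma 3.8 we may assume that debt never occurs. At the pauses of stage i, no slot above level i is then taken. So the ally at x(i,α_i) is still there and the other ally is the free one. For i < L, the baits of level i+1 still hold their residents. The prescribed moves are therefore legal. It remains to show that stage L cannot reach its final pause.

**(F0)** *At the end of stage 0, every cell of row j holds a j-boy.*

Arcs into left nodes come only from baits, so by Lemma 3.7 every left node holds her resident. No cell holds her own resident, which leaves only j-boys. Let f(j,p) be the label of the boy now at c(j,p). We treat f as Prover's filling.

**(F1)** *Let 1 ≤ i ≤ L−1. At the end of stage i and at all later pauses, the resident of x(i,α_i) is at his slot, and no other bait resident of level i is at a slot.*

At the end of stage i, all k_{i−1} baits of level i−1 hold slot residents of level i. The resident of a taken slot of level i has nowhere else to sit. So exactly k_{i−1} slots of level i are taken, and the same ones at all later pauses.

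At the end of stage i, the baits x(i,β) with β ≠ α_i still hold their residents. Hence each taken slot of level i other than s(i,α_i) holds a door resident, and by (R1) she always will. There are only k_{i−1}−1 such boys. So s(i,α_i) is the remaining taken slot, and at each of these pauses she holds the resident of her bait.

Call a node *closed* if she holds the resident of the bait to which she is attached. By (R2), a closed node stays closed.

**(F2)** *Let V be a class of level i. At the end of stage i+1, exactly one node of V is not closed. If V is Refuter's, it is the α_i-th node. At that pause and all later ones, the residents of the closed nodes of V sit at their exits, and the exit of the remaining node holds her own resident.*

At the end of stage i+1, all bait residents of level i have left home. By (F1), the one with index α_i is at his slot and the others have used arcs (A3). This gives the first two assertions. In a Prover's class, the resident of x(i,2) has closed one of the two nodes. We treat the other as Prover's pick. It is known before the stage of the next class begins.

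The resident of a closed node has arcs only to his exit and into U_{i+1}. By Lemma 3.7 he is at his exit at the end of stage i+1. He is her first choice, so he stays there.

Each of the k−1 baits x(i,β) with β ≠ α_i thus yields a boy who must sit at a door of level i at every pause from now on. He is the bait's resident if she is plain, and an evicted exit resident otherwise. These boys fill all k−1 doors. The resident of the remaining exit can therefore only be at home.

**The last stage.** Suppose stage L reaches its final pause. The reader has then left home. Since α_{L−1} = 1, by (F1) he is not at a slot. So he sits at a left node v. This node is not closed, so it is picked.

Every other picked left node holds her resident. Indeed, the reader is at v, and the resident of her bait is at his slot or at the closed node of her class. The residents of closed left nodes are at their exits. So the resident y of v is the only node resident who could be at a cell. By (F2), y is not at his exit. There are two cases.

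- *y is at a right node w.* Then (v,w) ∈ E. The node w is not closed, so it is picked.
- *y is at c(j,p), where v carries p.* The other W−1 cells of row j hold j-boys. By (R3) their labels are at least the values recorded in f. The sum of all labels in T_j is fixed, so the one remaining j-boy has label at most f(j,p). He lost his home in stage 0. He therefore sits at a right node w carrying (j,θ), with θ smaller than his label. This node is not closed, so it is picked, and f(j,p) > θ.

In both cases Prover has won a play against Refuter's winning strategy, a contradiction. ∎

**Theorem 3.10 (two defectors)**

Given an instance, an agreement M and two boys a and b, deciding whether {a,b} breaks M is PSPACE-complete. This holds even when M gives every other boy his first choice and neither a nor b breaks M alone.

*Proof*: Membership follows from Algorithm 2.4.

Truth of quantified Boolean formulas in prenex conjunctive normal form is PSPACE-complete [12 - Word Problems Requiring Exponential Time, L. Stockmeyer, A. Meyer, 1973]. Given such a formula, make each variable a left class consisting of its two literals, in quantifier order. The class is Prover's if the variable is existential and Refuter's otherwise. Add one right class, Refuter's, consisting of the clauses. Let E join each literal to the clauses containing it, and let W = 0.

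Prover wins exactly when the formula is true. Construction 3.2 takes polynomial time. By Lemmas 3.4 and 3.9, {a,b} breaks M exactly when the formula is false, and PSPACE is closed under complement. The restrictions hold by the construction and Lemma 3.5. ∎

## 4. INTRODUCING CIRCUITS: THE FACTORIAL BARRIER

Theorem 3.10 did not use the table. We now use it to store almost log n bits per boy, while the rest of the construction takes only o(n) boys.

**Definition 4.1 (δ-circuits)**

For 0 < δ < 1, a *δ-circuit* is a Boolean circuit with N inputs, at most N^{2−δ} AND and OR gates of fan-in two, and depth at most log² N. Negations and constants are free.

**Theorem 4.2 (reduction)**

For every δ ∈ (0,1) and γ > 0 there are an η > 0 and a deterministic algorithm with the following property. Given a δ-circuit with N inputs, N sufficiently large, it lists in time O(2^{N^{1−η}}) instances of Construction 3.2 such that:
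1. each instance has n ≤ N and log n! ≤ (1+γ)N;
2. the circuit is satisfiable if and only if {a,b} fails to break M in at least one instance.

*Proof*:

**Layout of the table.** Fix an integer r ≥ 1/δ such that r+1 is a power of two and (r+1)/(r−1) < 1+γ. Put

- λ = ⌈(1−1/r) log N⌉ and D = r(2^λ−1);
- J = ⌈N^{1/(2r)}⌉ and Q = ⌈N/(rλJ)⌉;
- W = (r+1)Q and K = N^{1−1/(2r)}.

Then W, J(D+1) and N^{1−δ/2} are all O(K).

Split each row into Q *groups*, each with r data entries and one check entry. Add unused variables so that there are exactly rλJQ = O(N) of them. Assign each variable its own position among the λ lowest bits of a data entry.

An assignment is *encoded* by writing its bits into the data entries and choosing the check entries so that every group has sum D. This is the checksum idea of [13 - A Note on Error Detection Codes for Asymmetric Channels, J. M. Berger, 1961]. We need it because the selection game can test an entry from one side only.

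We produce one instance for every choice of T₁, …, T_J in which each T_j consists of W integers from [0,D] with sum QD. The number of choices is at most

(W+1)^{J(D+1)} = 2^{O(K log N)}.

**Preparing the circuit.** Replace constants by y∨¬y or y∧¬y for some variable y, and push all negations to the inputs. Then take the conjunction with y∨¬y over all variables y. The resulting circuit has O(N^{2−δ}) vertices, each a gate or a literal, and has depth d = O(log² N).

**A debate.** For fixed T₁, …, T_J, consider the following game. Step 2 is the standard evaluation of a circuit by alternation.

1. Prover fills the table.
2. A marker starts at the output. In each of d rounds, Refuter and then Prover name a bit. At an AND gate, Refuter's bit selects the input to which the marker moves. At an OR gate, Prover's bit does. At a literal, the marker stays. It ends at a literal, whose variable lies in some group Γ.
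3. Refuter names nonnegative integers t₀, …, t_r of ⌈log(D+1)⌉ bits each. They form an *accusation* if their sum is below D, or if their sum is D and, written into Γ, they make the literal false.
4. Prover names an index ι ∈ {0, …, r}.

Refuter wins if t is an accusation and entry ι of Γ is at most t_ι.

Suppose the circuit is satisfiable. Take the multisets given by the encoding of a satisfying assignment. Prover writes this encoding and keeps the marker on true vertices. Let u be the contents of Γ, and let t be an accusation. If u ≤ t in every coordinate, comparing sums gives t = u. This is impossible, because u has sum D and makes the literal true. So Prover can name ι with u_ι > t_ι, and he wins.

Suppose the circuit is unsatisfiable. Consider any of the listed multisets and any filling. The group sums average D, so there are two cases.
- Some group has sum below D. Refuter steers the marker to y∨¬y for a variable y of that group.
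- All groups have sum D. The table then determines an assignment, which falsifies the circuit. Refuter keeps the marker on false vertices.

In both cases the true contents of Γ form an accusation. Refuter names them and wins.

**From the debate to a selection game.** Each bit named in steps 2–4 becomes a two-node left class of the player who names it, in the same order.

Given these bits, a *checking circuit* of size (log N)^{O(1)} can determine whether t is an accusation. It can also compute the position (j,p) of entry ι of Γ and the number θ = t_ι. It uses d+1 *lookups* into the prepared circuit. A lookup maps a vertex number to a record of O(log N) bits: the type and inputs of a gate, or the sign and table location of a literal. Unused numbers get arbitrary records.

We add further left classes, all Refuter's. We describe them as variables whose values are the nodes, subject to requirements that each involve two variables.

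- Every wire of the checking circuit has a bit variable, the input wires being the bits already named. The wire saying "t is an accusation" has only the value 1.
- Every gate of the checking circuit has a variable ranging over the rows of its truth table. It must agree with each of the gate's wires.
- Every lookup has variables X′ and X″ for the two halves of the vertex number. Each has O(N^{1−δ/2}) values and must agree with each of its address wires.
- Every output bit h of a lookup has a variable (x′,σ). It must satisfy x′ = X′, and σ must equal output wire h. Its requirement with X″ is that σ be bit h of the record of vertex (x′,X″).
- A variable P ranges over the columns, and a variable Θ ranges over {1, …, J}×{0, …, D}. They must agree with each of the wires for p and for (j,θ), respectively.

The requirements force a correct evaluation of the checking circuit. They can therefore all be met exactly when t is an accusation, and then P = p and Θ = (j,θ).

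Finally, add a right copy of every left class, belonging to Refuter. Let E join each left value to
- the copies of the other values of its own variable, and
- the copies of all values with which it violates a requirement.

Let the value p of P carry p, and let the copy of the value (j,θ) of Θ carry (j,θ).

Refuter wins a play of this selection game exactly when he copies faithfully, meets all requirements, and f(j,p) ≤ θ. So it has the same winner as the debate. Lemmas 3.4 and 3.9 now give property 2.

**Size.** There are m = (log N)^{O(1)} classes, each of size O(K). Since rλ ≥ (r−1) log N,

n = JW + O(mk) ≤ (r+1)(N/(rλ) + J) + K(log N)^{O(1)} ≤ ((r+1)/(r−1) + o(1))·N/log N.

For large N this gives n ≤ N and log n! ≤ n log N ≤ (1+γ)N. Each instance is built in polynomial time, so η = 1/(3r) works. ∎

The *Satisfiability Hypothesis* of [14 - Power Indices and Easier Hard Problems, R. E. Stearns, H. B. Hunt III, 1990], advocated in [10], says that there is no α < 1 for which satisfiability of CNF formulas of length S can be decided in time O(2^{S^α}).

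**Corollary 4.3 (how far the walk can be improved)**

Consider deterministic algorithms deciding whether two given boys break a given agreement.
1. If one runs in time O((n!)^c) with c > 0, then for every δ ∈ (0,1) and every c′ > c, satisfiability of δ-circuits can be decided in time O(2^{c′N}).
2. Under the Satisfiability Hypothesis, none runs in time O(2^{n^α}) with α < 1.

*Proof*: For part 1, choose γ with c(1+γ) < c′ and solve all the instances of Theorem 4.2. The total time is O(2^{N^{1−η} + c(1+γ)N}) = O(2^{c′N}).

For part 2, pad a CNF formula of length S to N = S inputs. For large S it is a ½-circuit. Theorem 4.2 would decide it in time O(2^{N^{1−η} + N^α}), contradicting the hypothesis. ∎

*Discussion*: Algorithm 2.4 achieves every c > 1. Any c < 1 would beat exhaustive search by an exponential factor on all shallow circuits of nearly quadratic size. We know of no such satisfiability algorithm. Part 1 is a reduction, not an unconditional lower bound. An unconditional superpolynomial bound would separate P from PSPACE.

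## 5. VARIATIONS TO THE GAME MODEL

<u>The alliance is not specified</u>

One may ask whether any alliance at all breaks M. By Lemma 3.5, on our instances this is the same as asking whether {a,b} does. Algorithm 2.4 can try all alliances within the same time and space bounds. So this question is also PSPACE-complete, and Corollary 4.3 applies to it.

<u>Mixed strategies</u>

On our instances, one side has a pure strategy that wins against every behavior of the other. Under optimal play the allies therefore succeed with probability 0 or 1. Both hardness results persist when the mixed strategies of Definition 4.5 of [3] are allowed.

<u>Solving a given position</u>

Lemmas 3.4 and 3.9 apply equally from the initial pause of Definition 3.6, after which only one boy is free at a time. In the terminology of [3], let Ult(a) and Ult(b) be the allies' least preferred targets. Both hardness results then hold for deciding whether two boys can guarantee their ultimative choices or better from a given position. Simultaneous moves play no part in this version.

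## 6. CONCLUSION AND FURTHER RESEARCH

For defection from an agreed matching, with loyal boys who know the alliance and will punish it at any cost, we have shown the following.
- One defector can be analyzed with a single bipartite matching computation.
- Two defectors make the problem PSPACE-complete.
- The game can be solved in time (n!)^{1+o(1)}. Lowering the exponent by a constant, even for two defectors, would give an exponential improvement over exhaustive search for δ-circuits.

Three questions remain open.
- Our construction fixes the first proposals of the loyal boys. How hard is it to decide what two allies can guarantee when those proposals are also unconstrained?
- How hard is it to decide whether a single strategy profile deters all alliances at once, when the punishers do not know who is secretly allied?
- Does the problem become easier when each ally has a bounded number of targets?
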